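# Safe Landing in an Unknown Harmonic Gravity Field from Every State That Is Feasible with Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Arenas-Uribe, Seigler, and Hoagg proposed a closed-form optimal control for landing on a small celestial body under state constraints, actuator constraints, and uncertain gravity. Their theorem gives safety for as long as the solution exists, provided that a barrier gradient does not vanish. We show that this hypothesis fails whenever the barrier's zero-superlevel set is nonempty, and we construct a barrier that does not need it. Given exact state feedback, a small disturbance, and an initial state near a reference that is feasible with margin in the true field, the resulting closed-form optimal control is defined for all time, satisfies every constraint, and lands.

Next, we use the fact that Newtonian gravity is harmonic to remove the need for a prior reference. After a short probe, followed by idealized identification and guidance steps, the control lands from every state from which a controller that knows the field can land with margin $2\eta$ in a prescribed compact region. This holds for small $\eta$ if the nongravitational acceleration is at most $\exp(-C\log^2(1/\eta))$. An example shows that this bound is optimal up to the constant $C$ among deterministic causal controllers, and that harmonicity cannot be dropped.

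**Keywords:** spacecraft control, constrained control, control barrier functions, gravity identification, unique continuation

## 1 Introduction

A spacecraft that descends toward a small celestial body (SCB) must stay in an approach cone, keep the landing site in view, and limit its translational and angular speeds. Its actuators are bounded, and the gravitational field is poorly known. It is therefore natural to ask which initial states allow a guaranteed safe landing, and which are lost because the field is unknown.

Control barrier functions (CBFs) and predictive control give partial answers. Robust CBFs yield finite-time docking and landing under bounded disturbances (Breeden and Panagou, 2022), and backup CBFs accommodate disturbances and actuator limits (van Wijk et al., 2024). Tao et al. (2026) combine uncertainty compensation with model-predictive control for linear nominal dynamics, and apply the method to asteroid landing. These guarantees reserve margin according to an a priori bound on the uncertainty. Santos et al. (2026) prove landing with a closed-form CBF governor, for known gravity and a single glideslope constraint.

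The closest work is Arenas-Uribe et al. (2026), which treats position and attitude, 4 state constraints, and a polytope of actuator inputs. Following Rabiee and Hoagg (2024), it merges the constraints into one soft-minimum CBF and solves the resulting quadratic program (QP) in closed form. Its Theorem 1 gives constraint satisfaction on the maximal interval of existence. The theorem assumes that the gradient of the CBF with respect to the control is nonzero on the boundary of the zero-superlevel set. It does not establish global existence or landing.

This article improves that theorem. First, Section 4 shows that the gradient assumption fails whenever the zero-superlevel set is nonempty. Sections 5 and 6 retain the observer, control dynamics, and form of the QP, but use a different CBF. Theorem 1 proves global existence, safety, and landing. It requires a small disturbance and a start near a reference that has positive margin in the true field.

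Section 7 contains the main contribution. For harmonic fields, a probe of duration $O(\eta)$ determines gravity throughout a compact flight region, provided that $\eta$ is small and the nongravitational acceleration is at most $\exp(-C\log^2(1/\eta))$. Theorem 2 then gives safe landing from *every* state that is feasible with margin $2\eta$ in the true field. Thus, the required margin need not cover the size of the uncertainty. Theorem 2 treats identification and guidance as instantaneous, and all results assume exact state feedback. Finally, Section 8 gives an example in which no deterministic causal controller improves the order $\log^2(1/\eta)$.

Several ingredients are known. Control dynamics for input constraints appear in Ames et al. (2021). Subtracting a penalty on the distance to a safe control is CBF backstepping (Taylor et al., 2022), and our penalty is the recentered barrier of Wills and Heath (2004). The identification uses set membership (Milanese and Novara, 2004), norming sets (Jetter et al., 1999), and a three-ball inequality (Korevaar and Meyers, 1994). For related uses of analyticity, see Demanet and Townsend (2019) on extrapolation, and Musavi et al. (2026) and Boullé et al. (2026) on identification. To our knowledge, the landing guarantee of Theorem 2 and the matching limit of Theorem 3 are new.

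## 2 Notation

Units are fixed, and all quantities are treated as dimensionless. We write $\|\cdot\|$ for the 2-norm, $e_1,e_2,e_3$ for the standard basis of $\mathbb R^3$, and $B(y,A)$ for the closed ball with center $y$ and radius $A$. The cross-product matrix of $\omega$ is $[\omega]_\times$, and $(\cdot)^\vee$ inverts $[\cdot]_\times$.

The state $x=(r,v,R,\omega)$ belongs to $X\triangleq\mathbb R^3\times\mathbb R^3\times\mathrm{SO}(3)\times\mathbb R^3$, with distance
$$|x-\bar x|\triangleq\max\{\|r-\bar r\|,\|v-\bar v\|,\|R-\bar R\|,\|\omega-\bar\omega\|\}.$$
For a subset $\mathcal A$ of $X$ or $\mathbb R^6$, $\mathcal A_\eta$ is the set of points whose closed $\eta$-ball lies in $\mathcal A$.

## 3 Problem Formulation

### 3.1 Equations of Motion

Let $r$, $v$, $R$, and $\omega$ be the position, velocity, attitude, and angular velocity relative to an asteroid that spins with constant angular velocity $\omega_{\rm A}$. For mass $m$ and inertia $J$,
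$$\dot r=v,\quad \dot v=a(x)+\Delta(r)+d(t)+\tfrac1mRF,\quad \dot R=R[\omega]_\times,\quad \dot\omega=a_\omega(x)+J^{-1}T,\tag{1}$$
where $x(0)=x_0=(r_0,v_0,R_0,\omega_0)$ and
$$a(x)\triangleq-2[\omega_{\rm A}]_\times v-[\omega_{\rm A}]_\times^2r+G_{\rm m}(r),$$
$$a_\omega(x)\triangleq-[R^\top\omega_{\rm A}+\omega]_\times\omega-J^{-1}[R^\top\omega_{\rm A}+\omega]_\times J(R^\top\omega_{\rm A}+\omega).$$
The gravity model $G_{\rm m}$ is known and $C^2$ on a connected open set $\Omega\subseteq\mathbb R^3$. The model error $\Delta$ is unknown. The nongravitational acceleration $d$ is unknown and continuous, and $\|d(t)\|\le\varepsilon$ for a known $\varepsilon\ge0$. The case $\varepsilon=0$ is the model of Arenas-Uribe et al. (2026).

**Assumption 1.** $\Delta$ is $C^1$ on $\Omega$, and $\|\Delta\|,\|\Delta'\|\le c_\Delta$ on $\Omega$ for a known $c_\Delta>0$.

**Assumption 2.** Each component of $\Delta$ is harmonic on $\Omega$.

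Assumption 2 is not used before Section 7. It holds if the true and modeled fields are Newtonian and neither has mass in $\Omega$. No finite parameterization is assumed.

### 3.2 Asteroid Soft-Landing Problem

The control $\mu\triangleq(F,T)$ equals $Mu$, where the actuator input $u$ belongs to a bounded convex polytope $\mathcal U$. Thus,
$$\Phi\triangleq M\mathcal U=\{\mu:\phi_i(\mu)\triangleq a_i^\top\mu+b_i\ge0,\ i=1,\dots,\ell\}$$
is a bounded polytope, and we normalize $\|a_i\|=1$. We fix an initial control $\mu_0=(F_0,T_0)\in\operatorname{int}\Phi$.

Let $r_{\rm f}$, $R_{\rm f}$, and $\hat e_{\rm s}$ be the landing position, landing attitude, and surface normal. Let $\theta_{\rm gs},\theta_{\rm b}\in(0,\frac\pi2]$, $r_{\rm a},\theta_{\rm a}>0$, $v_{\rm m}>v_{\rm a}>0$, and $\omega_{\rm m}>\omega_{\rm a}>0$. Define $\beta\triangleq1-r_{\rm a}\cot\theta_{\rm gs}/\|r_{\rm f}\|$. The glideslope, boresight, and speed constraints are described by
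$$\begin{aligned}
\psi_1&\triangleq\hat e_{\rm s}^\top(r-\beta r_{\rm f})-\|r-\beta r_{\rm f}\|\cos\theta_{\rm gs},\\
\psi_2&\triangleq(Re_3)^\top(r-\beta r_{\rm f})-\|r-\beta r_{\rm f}\|\cos\theta_{\rm b},\\
\psi_3&\triangleq v_{\rm a}^2+\varphi(\|r-r_{\rm f}\|^2)(v_{\rm m}^2-v_{\rm a}^2)-\|v\|^2,\\
\psi_4&\triangleq\omega_{\rm a}^2+\varphi(\|r-r_{\rm f}\|^2)(\omega_{\rm m}^2-\omega_{\rm a}^2)-\|\omega\|^2,
\end{aligned}$$
where $\varphi\colon[0,\infty)\to[0,1]$ is a $C^2$ transition function. Let $\Psi\triangleq\{x:\psi_1,\dots,\psi_4\ge0\}$. The landing set $L$ consists of the states with $\|r-r_{\rm f}\|\le r_{\rm a}$, $\|v\|\le v_{\rm a}$, $\|\omega\|\le\omega_{\rm a}$, and geodesic distance at most $\theta_{\rm a}$ from $R$ to $R_{\rm f}$. The objectives are:

- (O1) $x(t)\in L$ for some $t\ge0$.
- (O2) $x(t)\in\Psi$ for all $t\ge0$.
- (O3) $\mu(t)\in\Phi$ for all $t\ge0$, so that $\mu(t)=Mu(t)$ for some $u(t)\in\mathcal U$.

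Fix any compact flight region $K\subset\Omega$, and define the compact set $\mathcal K\triangleq\{x\in\Psi:r\in K\}$. A *maneuver* is a Lipschitz function $x_{\rm r}\colon[0,\infty)\to\mathcal K$ with $\dot r_{\rm r}=v_{\rm r}$ and $\dot R_{\rm r}=R_{\rm r}[\omega_{\rm r}]_\times$. The control that flies it in the field $\Delta$ with $d=0$ is
$$\mu_{\rm r}^\Delta\triangleq\Big(mR_{\rm r}^\top\big(\dot v_{\rm r}-a(x_{\rm r})-\Delta(r_{\rm r})\big),\ J\big(\dot\omega_{\rm r}-a_\omega(x_{\rm r})\big)\Big).\tag{2}$$
The maneuver has *margin $\eta$ for $\Delta$*, with *landing time* $t_{\rm l}$, if
$$x_{\rm r}(t_{\rm l})\in L_\eta,\qquad x_{\rm r}(t)\in\mathcal K_\eta\ \text{ for all }t,\qquad\mu_{\rm r}^\Delta(t)\in\Phi_\eta\ \text{ for almost all }t.$$
Let $\mathcal S_\eta(\Delta)$ be the set of initial states of these maneuvers. It is the set from which a controller that knows $\Delta$ can achieve (O1)–(O3) in $K$ with margin $\eta$.

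The next result shows that margins survive field errors and smoothing. Its proof is in Appendix A.

**Proposition 1.** Let $\Delta$ satisfy Assumption 1, let $x_{\rm r}$ have margin $\eta$ for $\Delta$, and let $\sigma\in(0,\eta)$. Then, with the same landing time:

(a) If $m\sup_K\|\hat\Delta-\Delta\|\le\sigma$, then $x_{\rm r}$ has margin $\eta-\sigma$ for $\hat\Delta$.

(b) Some $C^\infty$ maneuver stays within $\sigma$ of $x_{\rm r}$ and has margin $\eta-\sigma$ for $\Delta$.

## 4 Obstruction for the Soft-Minimum CBF

This section examines the CBF $h_{\rm s}(y,\mu)$ of Arenas-Uribe et al. (2026), so we take $\Omega=\mathbb R^3$ and $d=0$. Here, $y=(x,\hat w,\delta)$ contains a gravity estimate $\hat w$ and an error bound $\delta$. It ranges over $Y\triangleq\{y:r\ne\beta r_{\rm f},\ \delta\ge0\}$.

The function $h_{\rm s}$ is the log-sum-exponential soft minimum of positive multiples of $\phi_1,\dots,\phi_\ell$ and 4 other functions. These are continuous in $(y,\mu)$ and affine in $\mu$, and 2 of them are bounded above by
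$$\dot\psi_3+\beta_3(\psi_3)\qquad\text{and}\qquad\ddot\psi_1+\beta_1'(\psi_1)\dot\psi_1+\gamma_1\big(\dot\psi_1+\beta_1(\psi_1)\big).\tag{3}$$
The $\beta_i$ and $\gamma_1$ are extended class-$\mathcal K$ functions, and derivatives are along (1) with $\hat w$ in place of $\Delta$. The cited theorem assumes that $\partial h_{\rm s}/\partial\mu\ne0$ on the boundary of $\mathcal H_{\rm s}\triangleq\{h_{\rm s}\ge0\}$. Its proof starts in $\mathcal H_{\rm s}$ and keeps $y$ in
$$Y_0\triangleq\{y\in Y:x\in\Psi,\ \dot\psi_i+\beta_i(\psi_i)\ge0\text{ for }i=1,2,\ \|\Delta(r)-\hat w\|^2\le\delta\}.$$

**Proposition 2.** If $\mathcal H_{\rm s}$ is nonempty, then $\partial h_{\rm s}/\partial\mu=0$ at some boundary point of $\mathcal H_{\rm s}$. If $\theta_{\rm gs}<\frac\pi2$ and $\mathcal H_{\rm s}$ meets $Y_0\times\mathbb R^6$, then there is such a point with $y\in Y_0$.

*Proof.* The soft minimum is strictly less than the minimum, so $h_{\rm s}<0$ for $\mu\notin\operatorname{int}\Phi$. The function $\bar h(y)\triangleq\max_{\mu\in\Phi}h_{\rm s}(y,\mu)$ is continuous. Consider a path from a point with $\bar h\ge0$ to a point with $\bar h<0$, and let $y_*$ be its last point with $\bar h\ge0$. Then, $\bar h(y_*)=0$. A maximizer $\mu_*$ is interior, so the gradient vanishes at $(y_*,\mu_*)$. The remainder of the path shows that this is a boundary point.

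The set $Y$ is path connected. Take $v\ne0$ and $\hat w=sv$. As $s\to\infty$, the first function in (3) tends to $-\infty$ uniformly on $\Phi$. This proves the first statement.

The set $Y_0$ is also path connected. Indeed, the constraint on $(\Delta(r)-\hat w,\delta)$ is convex, and $(v,\omega)$ can be scaled to zero. At rest, we can aim the boresight at $\beta r_{\rm f}$, move through the cone while keeping that aim, and rotate about the boresight.

Now take $r=\beta r_{\rm f}+s\hat e_{\rm s}$, $Re_3=\hat e_{\rm s}$, $\omega=0$, $v\perp\hat e_{\rm s}$, $\|v\|=v_{\rm a}$, and $\hat w=\Delta(r)$. Then, $\dot\psi_1=\dot\psi_2=0$ and $y\in Y_0$. As $s\downarrow0$, $\ddot\psi_1=-v_{\rm a}^2\cos\theta_{\rm gs}/s+O(1)$ uniformly on $\Phi$. Hence, $\bar h<0$ for small $s$. ∎

Thus, a CBF of this type must be able to tolerate points where its control gradient vanishes. The position-only article of Arenas-Uribe et al. (2025) assumes that the drift is favorable at such points. We construct a CBF for which favorable drift can be proved.

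## 5 Gravity Estimator, and Backup Control Force and Torque

Let $c_1\ge1$ bound $\|v\|$, $\|\omega\|$, $\|a(x)+w+\frac1mRF\|$, and $\|a_\omega(x)+J^{-1}T\|$ for $x\in\mathcal K$, $\mu\in\Phi$, and $\|w\|\le c_\Delta+1$. Let $c_{\rm L}$ be a Lipschitz constant of $a$ and $a_\omega$ on $\mathcal K$. For $\eta\in(0,1]$, define
$$c_2\triangleq1+\max_{\mu\in\Phi}\|F\|+m(c_{\rm L}+c_\Delta+4)+\|J\|(c_{\rm L}+2c_1+4),\qquad\rho\triangleq\frac{\eta}{5c_2},\qquad t_{\rm p}\triangleq\frac{\rho}{10c_1}.$$
Choose $\tau>0$ such that $c_\Delta(e^{-\tau t_{\rm p}}+c_1/\tau)\le\rho/4$. These constants depend only on $\eta$ and the known data. We call $[0,t_{\rm p}]$ the *start-up interval*.

### 5.1 Gravity Estimator

We use the extended high-gain observer of Arenas-Uribe et al. (2026),
$$\dot\nu=-\tau\big[a(x)+\tfrac1mRF+\hat w\big],\qquad\hat w\triangleq\tau v+\nu,\qquad\nu(0)=-\tau v_0,\tag{4}$$
whose error is $\tilde w\triangleq\Delta(r)-\hat w$.

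**Proposition 3.** Let Assumption 1 hold, let $\varepsilon\le\rho/8$, and let $\mu$ be continuous with values in $\Phi$. Assume that $x_0$ is within $\rho/10$ of a point of $\mathcal K_\eta$. Then:

(a) The solution exists on $[0,t_{\rm p}]$, where $x(t)\in\mathcal K$ and $|x(t)-x_0|\le c_1t\le\rho/10$.

(b) If $t\ge t_{\rm p}$ and $x([0,t])\subset\mathcal K$, then $\|\tilde w(t)\|+\|d(t)\|\le\rho/2$.

*Proof.* In $\mathcal K$, the state moves with speed at most $c_1$. Since $\rho/5<\eta$, it cannot leave $\mathcal K$ by time $t_{\rm p}$, which proves (a).

To prove (b), (1) and (4) yield $\dot{\tilde w}=-\tau\tilde w+\Delta'(r)v-\tau d$ and $\|\tilde w(0)\|\le c_\Delta$. Hence, $\|\tilde w(t)\|\le c_\Delta e^{-\tau t}+c_\Delta c_1/\tau+\varepsilon\le3\rho/8$. ∎

### 5.2 Backup Control Force and Torque

Let $x_{\rm r}$ be a $C^\infty$ maneuver. For $t\ge t_{\rm p}$, all reference quantities are evaluated at $t-t_{\rm p}$. Define $Q\triangleq R_{\rm r}^\top R$ and
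$$e_r\triangleq r-r_{\rm r},\quad e_R\triangleq\tfrac12(Q-Q^\top)^\vee,\quad z_1\triangleq v-v_{\rm r}+e_r,\quad z_2\triangleq\omega-\omega_{\rm r}+e_R,$$
$$V(t,x)\triangleq\|e_r\|^2+(3-\operatorname{tr}Q)+\|z_1\|^2+\|z_2\|^2.$$
If $\theta$ is the rotation angle of $Q$, then $3-\operatorname{tr}Q=\|R-R_{\rm r}\|^2=4\sin^2\frac\theta2$ and $\|e_R\|=\sin\theta$. Therefore,
$$\tfrac14|x-x_{\rm r}|^2\le V\le10|x-x_{\rm r}|^2.\tag{5}$$
Since $\dot Q=Q[\omega]_\times-[\omega_{\rm r}]_\times Q$, the derivative $\dot e_R$ is a known function of $(t,x)$. The backup control $\mu_{\rm b}(t,x,\nu)\triangleq(F_{\rm b},T_{\rm b})$ is
$$F_{\rm b}\triangleq mR^\top\big(\dot v_{\rm r}-a(x)-\hat w-2z_1\big),\qquad T_{\rm b}\triangleq J\big(\dot\omega_{\rm r}-a_\omega(x)-\dot e_R-z_2-e_R\big).\tag{6}$$

The next result shows that $\mu_{\rm b}$ is admissible and stabilizing near the reference.

**Proposition 4.** Let Assumption 1 hold, let $x_{\rm r}$ have margin $\eta$ for $\Delta$, and let $V(t,x)\le\rho^2$. Then:

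(a) $|x-x_{\rm r}|\le2\rho<\eta$, and thus $x\in\mathcal K$.

(b) If $\|\tilde w\|\le\rho/2$, then $\mu_{\rm b}\in\Phi_{\eta/2}$.

(c) If $\mu=\mu_{\rm b}$ and $\Delta+d$ in (1) is replaced by $\hat w+w$, where $w\in\mathbb R^3$, then $\dot V\le-\frac32V+2\sqrt V\|w\|$.

*Proof.* Statement (a) follows from (5).

To prove (b), subtract (2) from (6). The force and torque differences are
$$(R-R_{\rm r})^\top R_{\rm r}F_{\rm r}^\Delta+mR^\top\big(a(x_{\rm r})-a(x)+\Delta(r_{\rm r})-\Delta(r)+\tilde w-2z_1\big),$$
$$J\big(a_\omega(x_{\rm r})-a_\omega(x)-\dot e_R-z_2-e_R\big).$$
The segment from $r$ to $r_{\rm r}$ lies in $K$. Moreover,
$$\dot Q=Q[\omega-\omega_{\rm r}]_\times+(Q-I)[\omega_{\rm r}]_\times-[\omega_{\rm r}]_\times(Q-I)$$
gives $\|\dot e_R\|\le(1+2c_1)|x-x_{\rm r}|$. Thus, $\|\mu_{\rm b}-\mu_{\rm r}^\Delta\|\le c_2(|x-x_{\rm r}|+\|\tilde w\|)\le\eta/2$.

To prove (c), note that
$$\dot e_r=z_1-e_r,\quad\tfrac{\rm d}{{\rm d}t}(3-\operatorname{tr}Q)=2e_R^\top(z_2-e_R),\quad\dot z_1=-z_1-e_r+w,\quad\dot z_2=-z_2-e_R.$$
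Hence, $\dot V=-2(\|e_r\|^2+\|e_R\|^2+\|z_1\|^2+\|z_2\|^2)+2z_1^\top w$. Finally, $V\le1$ implies $\|e_R\|^2\ge\frac34(3-\operatorname{tr}Q)$. ∎

## 6 Optimal Control for Safe Landing

### 6.1 Control Dynamics and Barrier Function

Let $\dot\mu=\zeta$ and $\tilde x\triangleq(x,\mu,\nu)$. Together with (1) and (4), this gives
$$\dot{\tilde x}=\tilde f(\tilde x)+\tilde B\zeta+\tilde D(\Delta(r)+d),\tag{7}$$
where $\tilde f$ is known, and $\tilde B$ and $\tilde D$ insert a vector into the $\mu$ and $v$ rows, respectively.

Let $\mathcal O$ be the set of $(t,\tilde x)$ with $t\ge t_{\rm p}$, $r\in\Omega$, and $\mu,\mu_{\rm b}\in\operatorname{int}\Phi$. For $k>0$, define the $C^2$ functions on $\mathcal O$
$$W\triangleq\sum_{i=1}^\ell\left[\frac{\phi_i(\mu)}{\phi_i(\mu_{\rm b})}-1-\log\frac{\phi_i(\mu)}{\phi_i(\mu_{\rm b})}\right],\qquad h\triangleq1-\frac V{\rho^2}-kW.\tag{8}$$
Each term of $W$ is nonnegative, so $h\ge0$ implies $V\le\rho^2$.

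Let $\alpha$ be locally Lipschitz with $\alpha(0)=0$, and write $h'\triangleq\partial h/\partial\tilde x$. The computable constraint function is
$$\underline b(t,\tilde x,\bar\zeta,\bar\kappa)\triangleq\frac{\partial h}{\partial t}+h'\big[\tilde f+\tilde B\bar\zeta+\tilde D\hat w\big]-\frac\rho2\|h'\tilde D\|+\alpha(h)+\bar\kappa h.\tag{9}$$
In the rest of this section, Assumption 1 holds and $x_{\rm r}$ has margin $\eta$ for $\Delta$. The next result takes the place of the gradient assumption.

**Proposition 5.** If $h=0$ and $\partial h/\partial\mu=0$ at $(t,\tilde x)\in\mathcal O$, then $\underline b(t,\tilde x,\bar\zeta,\bar\kappa)\ge\frac12$ for all $(\bar\zeta,\bar\kappa)$.

*Proof.* From (8),
$$\frac{\partial W}{\partial\mu}(\mu-\mu_{\rm b})=\sum_{i=1}^\ell\frac{\big(a_i^\top(\mu-\mu_{\rm b})\big)^2}{\phi_i(\mu)\phi_i(\mu_{\rm b})}.$$
The $a_i$ span $\mathbb R^6$ because $\Phi$ is bounded. Hence, $\partial h/\partial\mu=0$ forces $\mu=\mu_{\rm b}$. At such a point, $W$ and all of its first derivatives vanish, and $V=\rho^2$. Thus, $\underline b$ is the minimum of $-\dot V/\rho^2$ over $\|w\|\le\rho/2$, with $\dot V$ as in Proposition 4(c). This minimum is at least $\frac32-1$. ∎

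### 6.2 Closed-Form Optimal Control

Let $\gamma>0$. Let $\zeta_{\rm d}(t,\tilde x)$ be any continuous desired surrogate control that is locally Lipschitz in $\tilde x$, locally uniformly in $t$. Consider the QP
$$\min_{\bar\zeta,\bar\kappa}\ \|\bar\zeta-\zeta_{\rm d}\|^2+\gamma\bar\kappa^2\quad\text{subject to}\quad\underline b(t,\tilde x,\bar\zeta,\bar\kappa)\ge0.\tag{10}$$
Define
$$\zeta_*\triangleq\zeta_{\rm d}+\lambda\frac{\partial h}{\partial\mu}^{\!\top},\qquad\kappa_*\triangleq\frac{\lambda h}\gamma,\qquad\lambda\triangleq\frac{\max\{0,-\underline b(t,\tilde x,\zeta_{\rm d},0)\}}{\|\partial h/\partial\mu\|^2+h^2/\gamma},\tag{11}$$
where $\lambda\triangleq0$ if the numerator is zero.

**Proposition 6.** On $\mathcal O$, the QP (10) is feasible and its unique minimizer is $(\zeta_*,\kappa_*)$. This minimizer is continuous, and it is locally Lipschitz in $\tilde x$.

*Proof.* Where the denominator in (11) is positive, (11) is the weighted projection onto a half-space, and it has the stated regularity. Where the denominator vanishes, Proposition 5 gives $\underline b(t,\tilde x,\zeta_{\rm d},0)>0$ on a neighborhood. On that neighborhood, $\lambda=0$ and the minimizer is $(\zeta_{\rm d},0)$. ∎

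The following theorem establishes all 3 objectives without Assumption 2.

**Theorem 1.** Let Assumption 1 hold, let $\eta\in(0,1]$, and let $\varepsilon\le\rho/8$. Let $x_{\rm r}$ be a $C^\infty$ maneuver with margin $\eta$ for $\Delta$ and landing time $t_{\rm l}$, and let $|x_0-x_{\rm r}(0)|\le\rho/10$. Apply any $C^1$ control with values in $\operatorname{int}\Phi$ on $[0,t_{\rm p}]$, for example, $\mu\equiv\mu_0$. Afterward, apply $\zeta=\zeta_*$ with $0<k\le1/(1+2W(t_{\rm p},\tilde x(t_{\rm p})))$. Then:

(a) The closed loop has a unique solution on $[0,\infty)$.

(b) For all $t\ge0$, $x(t)\in\Psi$ and $\mu(t)\in\operatorname{int}\Phi$.

(c) $x(t_{\rm p}+t_{\rm l})\in L$.

(d) $x$, $\mu$, and $\nu$ are bounded.

*Proof.* Proposition 3 and (5) give $V\le\frac25\rho^2$ and $\|\tilde w\|\le\rho/2$ at $t_{\rm p}$. By Proposition 4(b), $(t_{\rm p},\tilde x(t_{\rm p}))\in\mathcal O$, and $h\ge1-\frac25-\frac12>0$ there. Proposition 6 yields a unique maximal solution in $\mathcal O$ on some interval $[t_{\rm p},t_{\rm m})$.

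Suppose that $h$ first vanishes at $t_1<t_{\rm m}$. Then, $x([0,t_1])\subset\mathcal K$, so $\|\tilde w+d\|\le\rho/2$ on $[t_{\rm p},t_1]$. On this interval, $\underline b\ge0$ implies
$$\dot h\ge-\alpha(h)-\kappa_*h\ge-Ch$$
for a constant $C$. Hence, $h>0$ at $t_1$, which is a contradiction.

Therefore, $h>0$ on $[t_{\rm p},t_{\rm m})$. Propositions 3 and 4 now give $x\in\mathcal K$, $\|\hat w\|\le c_\Delta+1$, and $\phi_i(\mu_{\rm b})\ge\eta/2$. Since each term of $W$ is at most $1/k$, we also have $\phi_i(\mu)\ge\frac\eta2e^{-1-1/k}$. If $t_{\rm m}$ were finite, then these bounds would confine $(t,\tilde x)$ to a compact subset of $\mathcal O$, contradicting maximality. This proves (a), (b), and (d).

To prove (c), note that $|x(t_{\rm p}+t_{\rm l})-x_{\rm r}(t_{\rm l})|<\eta$ and $x_{\rm r}(t_{\rm l})\in L_\eta$. ∎

The control does not use $\Delta$, and landing holds for every admissible $\zeta_{\rm d}$. A smooth reference planned for $G_{\rm m}$ has the required margin if its state and landing margins are $\eta$ and its actuator margin is $\eta+mc_\Delta$. The next section removes the reserve $mc_\Delta$.

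## 7 Safe Landing without a Prior Reference

### 7.1 Probe and Gravity Identification

Theorem 1 leaves the start-up control free, so we use it to explore. Let $n\triangleq\lfloor t_{\rm p}^{-1/8}\rfloor$, $A\triangleq t_{\rm p}^2/n^7$, and
$$y_n(s)\triangleq(\sin2\pi ns,\ \sin2\pi n^2s,\ \sin2\pi n^3s),\qquad p(t)\triangleq Ay_n(t/t_{\rm p}).$$
The probe is
$$F(t)=F_0+mR_0^\top\ddot p(t),\qquad T(t)=T_0,\qquad t\in[0,t_{\rm p}].\tag{12}$$
A field $\hat\Delta$ is *consistent* if it satisfies Assumptions 1 and 2 and
$$\big\|\dot v(t)-a(x(t))-\tfrac1mR(t)F(t)-\hat\Delta(r(t))\big\|\le\varepsilon\quad\text{for all }t\in[0,t_{\rm p}].$$
This convex condition depends only on the recorded state and the known data. Under Assumptions 1 and 2, the true field is consistent.

The next result shows that every consistent field is accurate on all of $K$. Its proof is in Appendix B.

**Proposition 7.** There exist $C_*>0$, depending only on $K$ and $\Omega$, and $\eta_0\in(0,1)$, depending only on the known data, with the following property. Let Assumptions 1 and 2 hold, let $\eta\in(0,\eta_0]$ and $x_0\in\mathcal K_\eta$, and let
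$$\varepsilon\le\exp\big(-C_*\log^2(1/\eta)\big).\tag{13}$$
Then, $\varepsilon\le\rho/8$, the probe takes values in $\operatorname{int}\Phi$, and every consistent $\hat\Delta$ satisfies $m\sup_K\|\hat\Delta-\Delta\|\le\eta/4$.

### 7.2 Complete Control

The complete control has 3 steps.

1. Apply (12), and select any consistent $\hat\Delta$ at time $t_{\rm p}$.
2. Consider the $C^\infty$ maneuvers that start within $\rho/10$ of $x_0$ and have margin $3\eta/2$ for $\hat\Delta$. Select one whose landing time is within $\eta/2$ of the infimum.
3. Apply (11) with this reference, and with $k$ as in Theorem 1.

Step 2 is a single guidance problem for a known field. The following theorem is the main result.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $\eta\in(0,\eta_0]$, and let $\varepsilon$ satisfy (13). Then, for every $x_0\in\mathcal S_{2\eta}(\Delta)$:

(a) Steps 1 and 2 are feasible, and the closed loop has a unique solution on $[0,\infty)$ for every choice made in them.

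(b) (O2) and (O3) hold, and $x$, $\mu$, and $\nu$ are bounded.

(c) The spacecraft lands no later than $t_*+\eta$, where $t_*$ is the infimum of the landing times of maneuvers from $x_0$ with margin $2\eta$ for $\Delta$.

*Proof.* Take a maneuver from $x_0$ with margin $2\eta$ for $\Delta$. By Propositions 7 and 1(a), it has margin $7\eta/4$ for $\hat\Delta$. Proposition 1(b) with $\sigma=\rho/10$ gives a candidate for Step 2 with the same landing time. Thus, Step 2 is feasible, and the selected maneuver has $t_{\rm l}\le t_*+\eta/2$.

By Proposition 1(a), the selected maneuver has margin at least $\eta$ for $\Delta$. The probe and observer do not depend on the reference, so Theorem 1 applies. Since $t_{\rm p}\le\eta/2$, all statements follow. ∎

The sets $\mathcal S_{2\eta}(\Delta)$ grow as $\eta$ decreases. Hence, for $d=0$, Theorem 2 covers every state that is feasible with some positive margin, once $\eta$ is small enough. The proofs use $L$ only through the margin, so taking $L=X$ gives the corresponding result for safety alone.

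## 8 Optimality of the Disturbance Bound

A *causal controller* is a deterministic rule that selects a measurable control $\mu(t)$ from the state on $[0,t]$. It is *safe* for $(x_0,\Delta,d)$ if a closed-loop solution exists and every closed-loop solution extends to one that satisfies (O2) and (O3).

**Example 1.** Let $m=1$, $J=I$, $\omega_{\rm A}=0$, $G_{\rm m}=0$, $c_\Delta=1$, $M=I$, and
$$\mathcal U=\Phi=\{\|F\|_1\le1,\ \|T\|_1\le1\},\qquad\Omega=\{\|r\|>\tfrac32\},\qquad K=\{\tfrac74\le\|r\|\le100\}.$$
Let $\theta_{\rm gs}=\theta_{\rm b}=\frac\pi2$, $\hat e_{\rm s}=e_2$, $r_{\rm f}=(0,2,-2)$, $r_{\rm a}=\frac12$, $\theta_{\rm a}=1$, $v_{\rm a}=\omega_{\rm a}=4$, and $v_{\rm m}=\omega_{\rm m}=5$. Let $R_{\rm f}$ be the rotation by $\frac\pi4$ about $e_3$.

**Theorem 3.** For Example 1, there exist $c_*,\eta_1>0$ such that the following hold.

(a) For every $\eta\in(0,\eta_1]$, there are fields $\Delta_\pm$ that satisfy Assumptions 1 and 2 and a state $x_0\in\mathcal S_{2\eta}(\Delta_+)\cap\mathcal S_{2\eta}(\Delta_-)$ such that no causal controller is safe for both fields and all continuous $d$ with $\|d(t)\|\le\exp(-c_*\log^2(1/\eta))$. Both fields are generated by nonnegative mass densities.

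(b) There are fields $\tilde\Delta_\pm$ that satisfy Assumption 1 and a state $x_0\in\mathcal S_{\eta_1}(\tilde\Delta_+)\cap\mathcal S_{\eta_1}(\tilde\Delta_-)$ such that no causal controller is safe for both fields, even with $d=0$.

The proof is in Appendix C. In the construction, the spacecraft must immediately turn left or right to bring its strongest thrust direction toward the vertical. It clears the ground only on the side where gravity is weaker. That side is determined by the sign of one spherical harmonic coefficient of degree proportional to $\log(1/\eta)$.

## 9 Conclusions

The barrier (8) yields a closed-form optimal control with proved feasibility, global existence, safety, and landing near a reference that has positive margin. For harmonic fields and disturbances that satisfy (13), a short probe extends the guarantee to every state that is feasible with margin $2\eta$ in the flight region. Example 1 shows that, in general, the order of the exponent in (13) cannot be improved and harmonicity cannot be omitted.

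The results have limitations. They assume exact state feedback, the constants are conservative, and the barrier confines the state to a tube around the reference. We give no complexity bound for Steps 1 and 2, and we do not treat states that are feasible only with zero margin. The best constant in (13) remains open.

## Appendix A: Proof of Proposition 1

Statement (a) follows from (2).

To prove (b), let $\chi\ge0$ be smooth, with support in $(0,1)$ and integral one. For $\iota>0$, define $(\mathsf Af)(t)\triangleq\int\chi(s)f(t+\iota s)\,{\rm d}s$. Let $\Pi$ be the nearest-point projection onto $\mathrm{SO}(3)$, which is smooth near $\mathrm{SO}(3)$. Set $\bar r\triangleq\mathsf Ar_{\rm r}$ and $\bar R\triangleq\Pi(\mathsf AR_{\rm r})$, and define $\bar v,\bar\omega$ by the kinematic equations.

Since $x_{\rm r}$ is bounded and Lipschitz, $\bar x=x_{\rm r}+O(\iota)$ uniformly in $t$. Differentiating $\Pi(R_{\rm r})=R_{\rm r}$ twice gives
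$$\ddot R_{\rm r}=\Pi'(R_{\rm r})\ddot R_{\rm r}+\Pi''(R_{\rm r})[\dot R_{\rm r},\dot R_{\rm r}].$$
Averaging this identity and comparing with the chain rule for $\bar R$ yields $\ddot{\bar R}=\mathsf A\ddot R_{\rm r}+O(\iota)$. Since $[\dot\omega]_\times=R^\top\ddot R+\dot R^\top\dot R$, we obtain $\dot{\bar\omega}=\mathsf A\dot\omega_{\rm r}+O(\iota)$. Also, $\dot{\bar v}=\mathsf A\dot v_{\rm r}$.

Thus, the control (2) for $\bar x$ equals $\mathsf A\mu_{\rm r}^\Delta+O(\iota)$. Since $\Phi_\eta$ is closed and convex, it contains $\mathsf A\mu_{\rm r}^\Delta$. Taking $\iota$ small completes the proof. ∎

## Appendix B: Proof of Proposition 7

Constants in this appendix depend only on the known data, and $\eta$ is sufficiently small. Recall that $t_{\rm p}$ is a constant multiple of $\eta$. Thus, (13) implies $\varepsilon\le t_{\rm p}\le\rho/8$. Since $\|\ddot p\|\le4\sqrt3\pi^2/n\to0$, the probe takes values in $\operatorname{int}\Phi$, and Proposition 3(a) applies.

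Let $f$ be a component of $(\hat\Delta-\Delta)/(4c_\Delta)$. Then, $f$ is harmonic, $|f|\le\frac12$ on $\Omega$, and $|f(r(t))|\le\varepsilon/(2c_\Delta)$ on $[0,t_{\rm p}]$.

Choose a compact connected set $K'$ with $K\subseteq K'\subset\Omega$. If $B(y,\varsigma)\subset\Omega$, then every derivative of $f$ of order $j$ at $y$ is bounded by $(3j/\varsigma)^j\sup|f|$ (Gilbarg and Trudinger, 2001, Theorem 2.10). Summing the Taylor series gives $D\in(0,1]$, depending only on $K'$ and $\Omega$, such that $f$ extends holomorphically, with $|f|\le1$, to the closed complex ball of radius $D$ about each point of $K'$.

**Step 1: The rescaled path is dense in a box.** Let $g_0\triangleq a(x_0)+\Delta(r_0)+\frac1mR_0F_0$. Proposition 3(a) gives $\dot v=g_0+\ddot p+O(t_{\rm p})$. Define
$$q(s,y)\triangleq r_0+(v_0-\dot p(0))t_{\rm p}s+\tfrac12g_0t_{\rm p}^2s^2+Ay.$$
Integrating twice yields $r(t_{\rm p}s)=q(s,y(s))$ for $s\in[0,1]$, where
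$$y(s)=y_n(s)+O(t_{\rm p}^3/A)=y_n(s)+O(1/n).$$

Let $\mathcal B\triangleq[0,1]\times[-1,1]^3$ and $(\bar s,\bar y)\in\mathcal B$. Write $\bar y_j=\sin2\pi\xi_j$ with $\xi_j\in[0,1)$. Choose $s$ whose first 4 base-$n$ digits are the first digits of $\bar s,\xi_1,\xi_2,\xi_3$, using the digit $n-1$ if $\bar s=1$. Then, $(s,y(s))$ is within $O(1/n)$ of $(\bar s,\bar y)$. By first moving $\bar y$ inward by $O(1/n)$, we can also ensure that $(s,y(s))\in\mathcal B$.

Hence, there is a constant $C_0$ such that every point of $\mathcal B$ is within $C_0/n$, in the maximum norm, of a path point that lies in $\mathcal B$.

**Step 2: Smallness on a small ball.** The map $q$ sends the closed complex polydisc of radius 2 into the complex ball of radius $D$ about $r_0$. Let $P$ be the Taylor polynomial of $f\circ q$ with degree at most $N$ in each of the 4 variables. Cauchy's estimates give $|f\circ q-P|\le32\cdot2^{-N}$ on $\mathcal B$.

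Markov's inequality states that $\max_{[-1,1]}|g'|\le N^2\max_{[-1,1]}|g|$ for polynomials $g$ of degree at most $N$. Thus, on $\mathcal B$, $P$ has Lipschitz constant $5N^2\max_{\mathcal B}|P|$ in the maximum norm. Take $N\triangleq\lfloor\sqrt{n/(10C_0)}\rfloor$. By Step 1,
$$\max_{\mathcal B}|P|\le2\big(\varepsilon/(2c_\Delta)+32\cdot2^{-N}\big).$$
Write $S(y,\varsigma)\triangleq\max_{B(y,\varsigma)}|f|$. Since $N$ has order $\eta^{-1/16}$, setting $s=0$ gives
$$S(r_0,A)\le\varepsilon/c_\Delta+96\cdot2^{-N}\le\exp\big(-\tfrac12C_*\log^2(1/\eta)\big).\tag{14}$$

**Step 3: Propagation of smallness.** Let $y\in K'$, let $0<\varsigma\le D/2$, and let $e$ be a real unit vector. The function $z\mapsto f(y+\frac\varsigma2(z+z^{-1})e)$ is holomorphic for $1\le|z|\le D/\varsigma$. It is bounded by $S(y,\varsigma)$ on the inner circle and by 1 on the outer circle.

By Hadamard's three-circle theorem, the logarithm of its maximum modulus is convex in $\log|z|$. Real $z\in[1,D/(2\varsigma)]$ cover all distances from $\varsigma$ to $D/4$. Therefore,
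$$S(y,D/4)\le S(y,\varsigma)^{\log2/\log(D/\varsigma)}.\tag{15}$$
In particular, $S(y',D/4)\le S(y,D/4)^{1/3}$ if $y,y'\in K'$ and $\|y-y'\|\le D/8$.

Since $K'$ is compact and connected, there is an integer $j_0$ such that any 2 of its points are joined by at most $j_0$ such steps. Also, $A\ge t_{\rm p}^3$ gives $\log(D/A)\le4\log(1/\eta)$. Let $C_*\triangleq16\cdot3^{j_0}/\log2$. Then, (14) and (15) yield $\sup_K|f|\le\eta^2$. Hence,
$$m\sup_K\|\hat\Delta-\Delta\|\le4\sqrt3\,mc_\Delta\eta^2\le\eta/4.\qquad∎$$

## Appendix C: Proof of Theorem 3

Write $r=(r_1,r_2,r_3)$. In Example 1, $\psi_1=r_2-2$, $\psi_2=(Re_3)^\top(r-r_{\rm f})$, and $\dot\omega=T$. Let $N$ be a sufficiently large odd integer, and let $s\triangleq e^{-144N}$. Constants denoted by $C$ or implied by $O(\cdot)$ are independent of $N$.

**Step 1: The fields.** Let $P_N(r)\triangleq\operatorname{Re}(r_1+{\rm i}r_3)^N$, and define
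$$\Gamma_0\triangleq\nabla\frac1{3\|r\|},\qquad\Gamma_N\triangleq-\nabla\frac{P_N(r)}{(2N+1)(2N+3)\|r\|^{2N+1}},\qquad\Delta_\pm\triangleq s(\Gamma_0\pm\Gamma_N).$$
By the multipole expansion, $\Delta_\pm$ is the exterior field of the unit ball with density $s(1\mp P_N)/(4\pi)\ge0$, where the gravitational constant is one.

Both displayed potentials are harmonic and bounded by 1 for $\|r\|\ge1$. Hence, $\Delta_\pm$ and $\Delta_\pm'$ are $O(s)$ on $\Omega$, and Assumptions 1 and 2 hold. With $r_\perp\triangleq(r_1^2+r_3^2)^{1/2}$, differentiation gives
$$\|\Gamma_N\|\le r_\perp^{N-1}\ \text{ on }\Omega,\qquad e_2^\top\Gamma_N=\frac{r_1^Nr_2}{(2N+3)\|r\|^{2N+3}}\ \text{ if }r_3=0.\tag{16}$$

**Step 2: The initial state.** Let $\theta(t)\triangleq\frac\pi4-\frac{t^2}2$. Note that $\sin\theta\ge\frac14$ on $[0,1]$ and $\cos\theta\ge\frac13$ on $[0,2]$. Set $R_0\triangleq R_{\rm f}$, $\omega_0\triangleq0$, and
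$$\bar r_0\triangleq\Big(2+\int_0^1t\cos\theta\,{\rm d}t\Big)e_2,\qquad v_0\triangleq-\Big(\int_0^1\cos\theta\,{\rm d}t\Big)e_2.$$
Let $\bar x^+$ and $\bar x^-$ be the zero-gravity solutions from this state with $(F,T)=(e_1,e_3)$ and $(e_2,-e_3)$, respectively. Their accelerations are $(\pm\sin\theta,\cos\theta,0)$. Thus, $\bar r_2^\pm(1)=2$, and
$$\bar r_2^\pm(t)-2\ge\tfrac16(t-1)^2\ \text{ on }[0,2],\qquad\pm\bar r_1^\pm(t)\ge\tfrac18t^2\ \text{ on }[0,1].\tag{17}$$
Define
$$I_0\triangleq-\int_0^1(1-t)e_2^\top\Gamma_0(\bar r^+)\,{\rm d}t,\qquad I_N\triangleq\int_0^1(1-t)e_2^\top\Gamma_N(\bar r^+)\,{\rm d}t.$$
Replacing $\bar r^+$ by $\bar r^-$ preserves $I_0$ and reverses the sign of $I_N$. The integrand of $I_N$ is nonnegative, and $\|\bar r^+\|\le3$ on $[0,1]$. Restricting the integral to $[\frac12,\frac34]$ and using (16) and (17) gives
$$I_N\ge\frac{288^{-N}}{216(2N+3)}\ge e^{-6N}=s^{1/24}.$$
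Let $x_0\triangleq(\bar r_0+sI_0e_2,v_0,R_0,0)$.

**Step 3: $x_0\in\mathcal S_{s^2}(\Delta_\pm)$.** By symmetry, it suffices to treat $\Delta_+$. On $[0,2]$, apply $(F,T)=(1-s^{3/2})(e_1,e_3)\in\Phi_{s^2}$ with $d=0$. Then, $x=\bar x^++O(s)$ and $RF=\bar R^+e_1+O(s^{3/2})$. Therefore, $r_2=\bar r_2^++E+O(s^{3/2})$, where
$$E(t)\triangleq sI_0+\int_0^t(t-t')e_2^\top\Delta_+(\bar r^+(t'))\,{\rm d}t'.$$
Since $E(1)=sI_N$ and $\dot E=O(s)$, (17) yields
$$r_2(t)-2\ge\tfrac16(t-1)^2-Cs|t-1|+s^{25/24}-Cs^{3/2}\ge s^2.$$
The other state constraints hold on $[0,2]$ with a margin independent of $N$.

At $t=2$, $\bar x^+$ is above the ground and ascending. Continue it in zero gravity with $\|F\|,\|T\|\le\frac12$, as follows. Brake along a straight line, and return the attitude to rest at $R_{\rm f}$ by rotating about $e_3$. Then, move slowly along a segment to $r_{\rm f}+\frac14(e_2+e_3)$, and stay there. This continuation has a positive margin independent of $N$.

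To join it to $x(2)$, add cubic corrections of size $O(s)$ to its position and rotation angle on $[2,3]$. The corrections and the field $\Delta_+$ change its state and required control by $O(s)$. This proves the claim.

**Step 4: Safety forces the correct turn.** Let $t_2\triangleq s^{1/48}$ and $\sigma\in\{+1,-1\}$. Consider a solution from $x_0$ with field $\Delta_\sigma$ and $\|d\|\le s^2$ that satisfies the constraints on $[0,1]$. We claim that
$$\sigma r_1(t_2)>0.\tag{18}$$

Let $\hat n\triangleq R^\top e_2$, so that $\dot{\hat n}=\hat n\times\omega$ and $\|\omega(t)\|\le t$. Let $\vartheta$ be the angle from $\hat n$ to the nearest of the 6 vertices $\pm e_i$. Then, $\vartheta-\theta$ starts at zero and is nondecreasing. On $[0,1]$,
$$\cos\theta-\hat n^\top F\ge\cos\theta-\cos\vartheta\ge\tfrac14(\vartheta-\theta)\ge0.\tag{19}$$
Define $\Lambda\triangleq\int_0^1(1-t)(\cos\theta-\hat n^\top F)\,{\rm d}t$. Integrating the vertical dynamics gives
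$$0\le r_2(1)-2=sI_0-\Lambda+\int_0^1(1-t)e_2^\top(\Delta_\sigma(r)+d)\,{\rm d}t.\tag{20}$$
Hence, $\Lambda=O(s)$. With $t_1\triangleq1-s^{1/4}$, monotonicity and (19) give $(\vartheta-\theta)(t_1)\le8\Lambda s^{-1/2}=O(s^{1/2})$.

Every vertex other than $e_1$ and $e_2$ is at angle at least $\theta+\frac\pi4$ from $\hat n$. Thus, the nearest vertex at $t_1$ is $e_1$ or $e_2$. Set $\sigma'=+1$ in the first case and $\sigma'=-1$ in the second. We treat the first case; the second is its mirror image.

Let $\vartheta_1$ be the angle from $\hat n$ to $e_1$. Then, $\sin\vartheta_1\ge\frac14$ and $\dot\vartheta_1=-\omega^\top\hat b(R)$, where $\hat b(R)\triangleq(e_1\times\hat n)/\|e_1\times\hat n\|$. Since $\|\omega\|\le t\le1$,
$$\int_0^{t_1}\|\omega-t\hat b\|^2\,{\rm d}t\le2\int_0^{t_1}(t-\omega^\top\hat b)\,{\rm d}t=2(\vartheta_1-\theta)(t_1)=O(s^{1/2}).$$
The attitude $\bar R^+$ solves $\dot R=R[t\hat b(R)]_\times$, and $\hat b$ is Lipschitz where $\|e_1\times\hat n\|\ge\frac14$. The Cauchy–Schwarz and Grönwall inequalities therefore give $R-\bar R^+=O(s^{1/4})$ on $[0,t_1]$.

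Next, let $\bar n\triangleq(\bar R^+)^\top e_2=(\cos\theta,\sin\theta,0)$. Write $F$ as a convex combination of the vertices, and note that $\cos\theta-\sin\theta\ge t^2/2$. On $[0,t_1]$, this gives
$$\tfrac14t^2\|F-e_1\|\le\cos\theta-\bar n^\top F\le\cos\theta-\hat n^\top F+Cs^{1/4}.$$
Thus, $\int_0^{t_1}(1-t)t^2\|F-e_1\|\,{\rm d}t=O(s^{1/4})$. Splitting $[0,1]$ at $s^{1/12}$ and $t_1$ yields
$$\int_0^1(1-t)\|RF-\bar R^+e_1\|\,{\rm d}t=O(s^{1/12}).$$

In either case, we conclude that $r-\bar r^{\sigma'}=O(s^{1/12})$ on $[0,1]$. Substituting into (20) gives $0\le\sigma\sigma'sI_N+Cs^{13/12}$. Since $sI_N\ge s^{25/24}$, we must have $\sigma'=\sigma$. Finally, (17) gives $\sigma r_1(t_2)\ge\frac18s^{1/24}-Cs^{1/12}>0$, which proves (18).

**Step 5: Proof of (a).** Suppose that a causal controller is safe for $(x_0,\Delta_+,0)$, and let $x$ be a closed-loop solution. By (18), $r_1(t_2)>0$. On $[0,t_2]$, the acceleration has norm at most 2, so $r_\perp\le t_2^2=s^{1/24}$.

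Define $d(t)\triangleq\Delta_+(r(t))-\Delta_-(r(t))$ on $[0,t_2]$, and hold it constant afterward. By (16),
$$\|d\|\le2s^{1+(N-1)/24}\le s^{N/24}=e^{-6N^2}\le s^2.$$
By causality, $x$ is also a closed-loop solution for $(x_0,\Delta_-,d)$ on $[0,t_2]$. By (18), it has no safe continuation.

Given a small $\eta$, choose the largest odd $N$ with $s^2=e^{-288N}\ge2\eta$. Then, $N\ge\frac1{300}\log(1/\eta)$, so (a) holds with $c_*=1/15000$.

**Step 6: Proof of (b).** Fix a large odd $N$. Let $\chi\colon\Omega\to[0,1]$ be smooth, equal to 0 for $r_\perp\le s^{1/24}$ and to 1 for $r_\perp\ge2s^{1/24}$, with $\|\chi'\|\le Cs^{-1/24}$. Define $\tilde\Delta_\pm\triangleq s(\Gamma_0\pm\chi\Gamma_N)$.

By (16), $\|\Gamma_N\|\le s^2$ for $r_\perp\le2s^{1/24}$. Thus, $\tilde\Delta_\pm$ satisfy Assumption 1, and $\|\tilde\Delta_\pm-\Delta_\pm\|\le s^3$. Proposition 1(a) gives $x_0\in\mathcal S_{s^2/2}(\tilde\Delta_\pm)$.

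A solution for $\tilde\Delta_\sigma$ with $d=0$ is a solution for $\Delta_\sigma$ with $\|d\|\le s^3$, so safety again forces (18). However, $\tilde\Delta_+=\tilde\Delta_-$ at every point that is reachable by time $t_2$. Hence, no causal controller is safe for both fields. Taking $\eta_1\le s^2/2$ small enough for (a) completes the proof. ∎
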